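# The price of spatial adaptation for extended Bernstein priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Posterior convergence rates are obtained for the extended Bernstein prior in its centered Dirichlet parametrization, a beta mixture in which every component has its own order. The prior probabilities of the orders are assumed positive, eventually nonincreasing and of at least polynomial decay. For polynomial tails, a Hellinger oracle inequality holds up to logarithmic factors on every interval around which the true density is bounded, whatever the density is elsewhere. For a slightly lighter tail, the posterior and the predictive density attain the error of the ideal local bandwidth, at all points around which the density is bounded, within a factor $\exp\{(\log n)^{1/2+o(1)}\}$. The exponent $1/2$ is exact: every prior in the class loses such a factor, for infinitely many $n$, in supremum norm over Hölder balls of smoothness greater than two.

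**Keywords** Bayesian nonparametrics · Bernstein polynomials · Dirichlet mixtures · Spatial adaptation · Supremum norm

## 1 Introduction

The Bernstein kernel indexed by a point $s=(i,k)$ of $\tilde S=\{(i,k):1\le i\le k\}$ is the beta density

$$\beta_s(x)=kB_{i-1,k-1}(x),\qquad B_{j,m}(x)=\binom mj x^j(1-x)^{m-j},\quad x\in[0,1].$$

Its order $k$ acts as an inverse squared bandwidth. In the Bernstein prior of Petrone (1999) all the components share one random order. Trippa et al. (2011) introduced the extended Bernstein prior, the law of $f=\sum_sW_s\beta_s$ when a reinforced urn process generates the weights $W$ on the whole of $\tilde S$. They observed in an example that one sharp peak makes the Bernstein posterior overfit the flat parts of a density, and that their extension avoids this effect. They left open whether it improves convergence rates.

For mixtures with a common bandwidth, global rates are well understood. Ghosal (2001) and Kruijer and van der Vaart (2008) treated Bernstein priors. Rousseau (2010) and Shen et al. (2013) obtained nearly minimax adaptive rates over Hölder classes for beta and normal kernels. For component-specific bandwidths, the bounds of Canale and De Blasi (2017) are slower than minimax.

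The effect seen by Trippa et al. is local, and global rates do not describe it. The usual testing argument does not give optimal rates in supremum norm either (Hoffmann et al. 2015). Such rates are known for wavelet and tree priors (Castillo 2014; Castillo and Mismer 2021; Naulet 2022), and Scricciolo (2014) treats mixtures at analytic densities. Ročková and Rousseau (2024) prove spatial adaptation for spike-and-slab and partition priors in regression. The work closest to ours is that of Han et al. (2026). They bound the local Hellinger risk of the maximum likelihood estimator in well-specified Gaussian and Poisson mixtures with a fixed kernel, by perturbing the mixing distribution locally.

We study the local behavior of the extended Bernstein posterior when $W$ is a centered Dirichlet process. The law of the order is assumed positive, eventually nonincreasing and of at least polynomial decay. There are three main results.

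(i) With polynomial tails, the Hellinger error on every interval is controlled, up to logarithms, by polynomial approximation on that interval alone. The true density need only be bounded around the interval. At a step density this gives the rate $n^{-1/2}$, while no Bernstein prior does better than $n^{-1/4}$, both up to logarithms. The question of Trippa et al. thus has a positive answer.

(ii) With a slightly lighter tail, posterior draws and the predictive density attain the error of the ideal local bandwidth within a factor $\exp\{(\log n)^{1/2+o(1)}\}$. This holds simultaneously at all points around which the true density is bounded.

(iii) No prior in the class improves the exponent $1/2$, even over a single Hölder ball of known smoothness $\alpha>2$. In particular, none is minimax over such a ball in supremum norm up to a power of $\log n$.

The upper bounds come from an inequality, valid for arbitrary data, which dominates the posterior by a local likelihood in the sense of Hjort and Jones (1996) and Loader (1996). The lower bound comes from a quantitative form of Descartes' rule of signs.

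Section 2 specifies the priors and Sect. 3 states the rates. The two tools are presented in Sects. 4 and 5, and Sect. 6 lists what remains open. All proofs are in the Appendix.

## 2 Extended Bernstein priors

By Proposition 2 of Trippa et al. (2011), for any finite measure $G$ on $\tilde S$ the urns can be filled so that $W$ is a Dirichlet process with parameter $G$. We take

$$G(i,k)=M\,p(k)/k,$$

where $M>0$ and $p$ is a probability distribution on the positive integers. This centers $f$ on the uniform density. Data on another interval are mapped to $[0,1]$ by the prior guess of their distribution function. Throughout we assume:

**(A)** $p$ is positive and eventually nonincreasing, and $p(k)=O(k^{-a})$ for some $a>1$.

Poisson and geometric distributions satisfy (A). The *cost* of a kernel of order $k$ is $\psi(k)=\log\{ek/p(k)\}$, with noninteger arguments rounded up. Two special cases will be used:

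**(P)** $\psi(k)\asymp\log(ek)$, as for $p(k)\propto k^{-2}$;

**(S)** $\psi(k)\asymp e^{\sqrt{\log k}}$, as for $p(k)\propto\exp(-e^{\sqrt{\log k}})$.

The observations $X=(X_1,\dots,X_n)$ are i.i.d. from an arbitrary density $f_*$ on $[0,1]$, of which we fix a version. Their law and expectation are $P_*$ and $E_*$, and the posterior is $\Pi(\cdot\mid X)$. The marginal likelihood integrates to one, so it is a.s. finite. We write

$$L=\log n,\qquad H_I^2(f,g)=\int_I(\sqrt f-\sqrt g)^2,\qquad \|g\|_I=\sup_I|g|.$$

The polynomials of degree at most $d$ form the space $\mathcal P_d$, where $d\ge1$ is fixed and arbitrary. The priors depend on neither $d$ nor $n$.

Positive constants $c,C$ may change from line to line, and $n$ is assumed large. In the upper bounds, the constants and the threshold for $n$ depend only on $M,p,d$. A statement holds *with high posterior probability* if, for every $f_*$, its posterior probability exceeds $1-e^{-cL^2}$ with $P_*$-probability at least $1-e^{-cL^2}$.

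## 3 Convergence rates

**Theorem 1** *Assume (A). With high posterior probability, simultaneously for all intervals $I$ such that $f_*\le n$ within distance $1/n$ of $I$,*

$$H_I^2(f,f_*)\le C\Big\{L^2\inf_{P\in\mathcal P_d}\int_I(\sqrt{f_*}-P)^2+\frac{L^4\psi(n^{11})}n\Big\}.$$

*Under (P) the last term is of order $L^5/n$.*

Summing over a partition gives an oracle inequality for piecewise polynomials with free knots. For example, let $f_*$ be bounded, with $\sqrt{f_*}$ in the Besov space $B^\alpha_{r,\infty}$ and $(1/r-1/2)_+<\alpha<d+1$. Then $N$ pieces approximate $\sqrt{f_*}$ in $L_2$ within $O(N^{-\alpha})$ (DeVore 1998). Under (P) the Hellinger rate is therefore $n^{-\alpha/(2\alpha+1)}L^{5/2}$. For a step density it is $n^{-1/2}L^{5/2}$, which a common order cannot achieve.

**Proposition 1** *Let $f_*=3/2$ on $[0,1/2)$ and $f_*=1/2$ on $[1/2,1]$. Under the Bernstein prior of Petrone (1999), with any law of the order and any finite Dirichlet parameter on $(0,1]$,*

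$$E_*\Pi\big(H_{[0,1]}(f,f_*)\le c(nL)^{-1/4}\mid X\big)\to0.$$

At a point, the benchmark is the error of the ideal local bandwidth, as in Lepski et al. (1997):

$$r_n(x)=\inf_h\Big\{\inf_{P\in\mathcal P_d}\|f_*-P\|_{I}+\Big(\frac{\|f_*\|_I}{nh}\Big)^{1/2}+\frac1{nh}\Big\}.\tag{1}$$

Here $I=[x-h,x+h]\cap[0,1]$, and $h\in[1/n,1]$ ranges over the values for which $\|f_*\|_I\le n$. An empty infimum is infinite.

**Theorem 2** *Assume (A) and (S). With high posterior probability,*

$$|f(x)-f_*(x)|\le\exp\{C\sqrt L\log L\}\,r_n(x)\quad\text{for all }x\in[0,1].$$

*With $P_*$-probability at least $1-e^{-cL^2}$, the predictive density $E(f(x)\mid X)$ satisfies the same bound.*

The density may have zeros and jumps, and the endpoints are included. Let $\mathcal H(\alpha,B)$ be the set of densities with Hölder norm $\|f_*-1\|_{C^\alpha}\le B$. On this set $\sup_xr_n(x)=O(n^{-\alpha/(2\alpha+1)})$ when $d\ge\alpha$. The next theorem shows that the extra factor is needed even there.

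**Theorem 3** *Assume (A), and let $\alpha>2$ and $B>0$. There are $c>0$, an infinite set of integers $n$ and densities $f_*=f_{*,n}\in\mathcal H(\alpha,B)$ with $f_*\ge1/2$ such that, along this set,*

$$E_*\Pi\Big(\|f-f_*\|_\infty\le n^{-\alpha/(2\alpha+1)}\exp\Big\{\frac{c\sqrt L}{(\log L)^{3/2}}\Big\}\ \Big|\ X\Big)\to0.$$

*If (P) also holds, the conclusion is valid along all integers with the larger factor $\exp\{cL/(\log L)^3\}$.*

Thus, for $\alpha>2$, consider the sequence $n^{-\alpha/(2\alpha+1)}\exp\{(\log n)^\gamma\}$. If $\gamma>1/2$, it is a uniform supremum norm rate over $\mathcal H(\alpha,B)$ for every prior satisfying (A) and (S). If $\gamma<1/2$, it is such a rate for no prior satisfying (A).

## 4 Localization of the posterior distribution

Let $\theta(x)=\arcsin\sqrt x$ and $\rho(x,y)=|\theta(x)-\theta(y)|\ge|x-y|$. The *width* $w(J)$ of an interval is its $\rho$-diameter, and $|J|$ is its length. A kernel $s=(i,k_s)$ has degree $m_s=k_s-1$ and center $c_s=(i-1)/m_s$, with $c_s=1/2$ if $m_s=0$. Put $D_s(x)=m_s\rho(c_s,x)^2$.

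**Lemma 1**

(a) $\beta_s(x)\le k_se^{-D_s(x)}$.

(b) *The product $\beta_s\beta_t$ is a positive multiple of a kernel $\beta_r$ with $m_r=m_s+m_t$ and $D_r\le D_s+D_t$.*

(c) *On the complex disc with diameter $J\subset[0,1]$, the Taylor polynomial of degree $l$ at the midpoint approximates $\beta_s$ within $k_se^{2m_sw(J)^2}2^{-l}$.*

(d) *If $J\subset J'$ and $t=w(J)/w(J')$, then $t^2/5\le|J|/|J'|\le5t$.*

(e) *Fix $a\ge1$ and $u\in[0,1]$. A convex combination of kernels with $k_s\le n^a$ and $D_s(u)\le aL$ is uniformly within $1/n$ of a convex combination of at most $C_aL^2$ of the same kernels.*

We use the gamma representation of the Dirichlet process; see Lo and Weng (1989). Let $\Gamma$ be the law of independent variables $\mu_s\sim\mathrm{Gamma}(G(s),1)$. Put $f_\mu=\sum\mu_s\beta_s$, $|\mu|=\sum\mu_s$ and

$$\mathcal L(g)=e^{-n\int g}\prod_lg(X_l),\qquad Z=\int\mathcal L(f_\mu)\,d\Gamma,\qquad d\Gamma_n=Z^{-1}\mathcal L(f_\mu)\,d\Gamma.$$

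Under $\Gamma$, $|\mu|$ is independent of $\mu/|\mu|$. Hence, under $\Gamma_n$, the density $f=f_\mu/|\mu|$ has the posterior law. Expanding the product shows that $\Gamma_n$ is a mixture, over *allocations* $(s_1,\dots,s_n)$, of the laws of

$$\Big(\mu^0+\sum_lE_l\delta_{s_l}\Big)\Big/(n+1),\tag{2}$$

where $\mu^0\sim\Gamma$ and the standard exponential variables $E_l$ are independent.

A kernel is *active* if $\mu_s>1/(nk_s^4)$. The inactive kernels contribute at most $2/n$ to $f_\mu$ at every point. Let $\Psi(\mu)$ be the sum of the costs of the active kernels. Let $\mathcal G$ be the event that $\big||\mu|-1\big|\le L/\sqrt n$ and at most $2n$ kernels are active.

**Lemma 2**

(a) *$\Gamma(s\text{ active})\le CL\,G(s)\log(ek_s)$, and $\int e^{\lambda\Psi}d\Gamma\le e^{CL}$ for some constant $\lambda>0$.*

(b) *Given any allocation, $\mathcal G$ has probability at least $1-e^{-cL^2}$.*

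(c) *Let $\mu'$ be the restriction of $\mu$ to a fixed, possibly empty, subset of $\tilde S$. If a measure $\nu$ has mass at most $8$ and at most $N\ge1$ atoms, all of order at most $K$, then*

$$\int\mathcal L(f_{\mu'}+f_\nu)\,d\Gamma\le e^{CN\{L+\psi(K)\}}Z.$$

A *cell* is an interval $\Delta$ whose image under $\theta$ is a dyadic subinterval of $[0,\pi/2]$ of length $w\ge n^{-4}$. Let $x_\Delta$ be its $\rho$-midpoint and $a\Delta=\{x:\rho(x,x_\Delta)\le aw/2\}$. A real polynomial is *admissible* for $\Delta$ if it has the form

$$q_0\prod_{r=1}^d\{1+t_r(x-x_\Delta)\},\qquad q_0\ge0,\quad t_r\in\mathbb C,\quad|t_r|\,|5\Delta|\le\frac1{2d}.\tag{3}$$

It then lies between $q_0/3$ and $2q_0$ on $5\Delta$.

Suppose that $f_*\le n$ on $3\Delta$. Let $q_\Delta$ minimize $H_{3\Delta}(\cdot,f_*)$ among admissible polynomials, and let $e(\Delta)$ be the minimum. Comparison with the zero polynomial gives $\int_{3\Delta}q_\Delta\le4$ and $q_0\le12n$.

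For an integer $1\le N\le2n$ put

$$\delta=\frac w{8(N+1)},\qquad K=\lceil CLN^2/w^2\rceil\le n^{11},$$

with $C$ large. Divide each component of $3\Delta\setminus2\Delta$ into $N+1$ intervals of width $4\delta$. A *cut* is a pair $(u,v)$ of their $\rho$-midpoints, one on each side of $\Delta$. We set $u=0$ if $0\in\Delta$, and $v=1$ if $1\in\Delta$. The cut is *free* for $\mu$ if every active center is at $\rho$-distance at least $2\delta$ from $\{u,v\}\setminus\{0,1\}$.

Let $\mathcal G(\Delta,N)$ consist of the $\mu\in\mathcal G$ with at most $N$ active kernels centered in $3\Delta$. Every such $\mu$ has a free cut.

**Proposition 2** *Let $f_*\le n$ on $3\Delta$ and $q=q_\Delta+1/n$. To every cut correspond a function $\chi$ with $1_{2\Delta}\le\chi\le1_{3\Delta}$ and a set $S_{\rm in}$, containing all kernels centered in $2\Delta$, with the following properties. Write $\mu_{\rm in}$ for the restriction of $\mu$ to $S_{\rm in}$, $g_\mu=f_{\mu_{\rm in}}+2/n$, and*

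$$\mathcal R(g,g')=\exp\Big\{\sum_l\chi(X_l)\log\frac{g(X_l)}{g'(X_l)}-n\int\chi(g-g')\Big\}.$$

*For $\mu\in\mathcal G$ we have $0\le g_\mu-f_\mu\le2/n$ wherever $\chi>0$. For all data with $Z<\infty$ and all measurable $\Phi\ge0$,*

$$\int_{\mathcal G\cap\{\text{cut free}\}}\Phi(\mu_{\rm in})\,d\Gamma_n\le e^{CL^2\{L+\psi(K)\}}\int\Phi(\mu_{\rm in})\,\mathcal R(g_\mu,q)\,d\Gamma.\tag{4}$$

The right side of (4) does not involve the observations outside $3\Delta$. The prior mass and entropy argument of Ghosal et al. (2000) can therefore be carried out on each cell separately. Let $\Psi_\Delta$ be the total cost of the active kernels centered in $2\Delta$, and

$$T=T(\Delta,N)=Ln\,e(\Delta)^2+L^2\{L+\psi(K)\}.$$

**Proposition 3** *With $P_*$-probability at least $1-e^{-cL^2}$, for all $N$ and all cells with $f_*\le n$ on $3\Delta$,*

$$\int_{\mathcal G(\Delta,N)}e^{\lambda\Psi_\Delta}d\Gamma_n\le e^{CT}.\tag{5}$$

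*With high posterior probability, $\mu\in\mathcal G$ and, for all such $(\Delta,N)$ with $\mu\in\mathcal G(\Delta,N)$,*

$$\Psi_\Delta\le CT,\qquad nH^2_\Delta(f_\mu,f_*)\le CLT.\tag{6}$$

## 5 Rigidity of sparse mixtures

Consider a mixture that is nearly constant outside a short interval. Its wide components could leave a depression over that interval, to be filled by narrower ones. The following lemma bounds the depth of the depression in terms of the number of components in one range of intermediate degrees.

Let $I_m=\{x:|x-1/2|\le m^{-1/2}\}$. For a given combination $g$ of kernels, let $g_m$ be the sum of its terms of degree at most $m$.

**Lemma 3** *There is an absolute constant $A$ with the following property for large $n$. Let $1/n\le\varepsilon\le1$, $0\le b\le1$, $m_0\ge L^A$ and $m_1=m_0e^{A(\log L)^2}\le n$. Let $g\le3$ be a finite nonnegative combination of kernels, of which at most $L^2$ have degree above $m_0$ and at most $r$ have degree in $(m_0,m_1]$. If $|g-b|\le\varepsilon$ outside $I_{m_1}$, then for some $m\in[m_0,m_1]$*

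$$\|g_m-b\|_{I_m}\le L^{A(r+1)}\varepsilon.$$

In Theorem 3 the true density is a constant plus a small smooth bump with a double zero. The posterior favors sparse mixtures, so by Lemma 3 the wide components reproduce the constant. The remaining components are positive, and they can follow the double zero only if one of them is too small for the data to detect. Such a component has vanishing posterior probability.

## 6 Final remarks

The exponent $1/2$ reflects a balance between two effects. If $\log\psi(k)$ grows like $(\log k)^\gamma$, each narrow component costs about $\exp(L^\gamma)$, which causes underfitting. The cost is also nearly constant over about $L^{1-\gamma}$ consecutive dyadic scales, which allows the mechanism of Sect. 5.

Several questions remain open. The power of $\log L$ in the optimal factor is only located between $-3/2$ and $1$. Theorem 3 concerns posterior draws in the worst case over a ball. It does not cover $\alpha\le2$, a fixed true density, or the predictive density. Finally, our proofs use the independence of the gamma weights. We do not know whether urn compositions outside the Dirichlet family can reduce the factor to a power of $\log n$.

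## Appendix

We use the following classical inequalities for a polynomial $P$ of degree $l\ge1$ on $[-1,1]$ (Borwein and Erdélyi 1995).

- Markov: $\|P'\|_\infty\le l^2\|P\|_\infty$, and consequently $\|P\|_\infty\le Cl^2\|P\|_1$.
- Bernstein: $|P(z)|\le e^{l|z|}\|P\|_\infty$ for complex $z$.
- Remez: if $|P|\le1$ outside a set of measure $t\le1$, then $\|P\|_\infty\le e^{Cl\sqrt t}$.

*Proof (Lemma 1)* (a) We have $B_{j,m}(x)\le B_{j,m}(x)/B_{j,m}(j/m)=e^{-m\,\mathrm{KL}}$, where KL is the divergence between the Bernoulli laws with parameters $j/m$ and $x$. Jensen's inequality gives $\mathrm{KL}\ge-2\log\cos\rho(j/m,x)\ge\rho(j/m,x)^2$.

(b) It suffices that $y\mapsto\rho(y,x)^2$ be convex. With $\theta=\theta(y)$, its second derivative has the sign of $\sin2\theta-2\{\theta-\theta(x)\}\cos2\theta$. This is nonnegative for $\theta<\pi/4$ because $\tan2\theta\ge2\theta$, and for the other values by symmetry.

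(c) Let $x$ be the midpoint of $J$. Convexity of $\theta'$ gives $w(J)\ge|J|/\{2\sqrt{x(1-x)}\}$. Hence, for $|z-x|\le|J|$,

$$|z|+|1-z|\le1+\frac{|z-x|^2}{2x(1-x)}\le1+2w(J)^2.$$

Since $|\beta_s(z)|\le k_s(|z|+|1-z|)^{m_s}$, Cauchy's estimates give the claim.

(d) We have $|J|=\sin w(J)\sin\sigma$, where $\sigma$ is the sum of the values of $\theta$ at the endpoints of $J$. Use $\sin\sigma\ge\sin w(J)\ge2w(J)/\pi$, the same bounds for $J'$, and $|\sigma-\sigma'|\le w(J')$.

(e) Split $[0,1]$ at the points at $\rho$-distance $2^jn^{-a/2}$ from $u$, $j\ge0$. There are $O(L)$ pieces. On the central one, $m_sw(J)^2\le4$. Any other piece has width at most its $\rho$-distance $t$ from $u$. If $m_st^2>16aL$, then $D_s\ge9aL$ there, so $\beta_s\le n^{-8}$. In all other cases (c) applies with $l=C_aL$.

All the kernels are therefore within $1/(2n)$ of one linear space of dimension $C_aL^2$. Apply Carathéodory's theorem to their approximants, as in Ghosal and van der Vaart (2001). □

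*Proof (Lemma 2)* (a) For $t<1$, the gamma density gives $\Gamma(\mu_s>t)\le CG(s)\log(e/t)$. By (A), $\sum_sG(s)e^{\lambda\psi(k_s)}\log(ek_s)<\infty$ for small $\lambda$. Independence gives the exponential moment.

(b) In (2), $|\mu|$ has the gamma law with shape $n+M$ and rate $n+1$. The number of active kernels is at most $n+\Psi(\mu^0)$. Use Chernoff's bound and (a).

(c) Since $\mathcal L(g+g')\ge e^{-n\int g'}\mathcal L(g)$ for $g'\ge0$, independence gives

$$\int\mathcal L(f_{\mu'}+f_\nu)\,d\Gamma\le(1+n)^{G(S')}\int\mathcal L(f_\mu+f_\nu)\,d\Gamma,\tag{7}$$

where $S'$ is the set of omitted coordinates.

Now remove the atoms of $\nu$ one at a time. If $\nu_s=t$, replace $\mu_s+t$ by $\mu_s+t+U$, with $U$ uniform on $[0,1/n]$. This reduces $\mathcal L$ by a factor of at most $e$. The density of $\mu_s+t+U$ is at most $Cn/\min\{G(s),1\}$ times that of $\mu_s$. Indeed, for $G(s)\ge1$ the ratio is at most $e^9$. For $G(s)<1$ it is at most $10e^9$ on $(10,\infty)$, while on $(0,10]$ the first density is at most $n$ and the second is at least $cG(s)$. Each removal thus costs a factor of at most $Cne^{\psi(k_s)}$. □

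*Proof (Proposition 2)* Call a kernel *attached* to $u$ if $k_s\le K$ and $D_s(u)\le C_1L$, with $C_1$ large. Let $\mathcal C$ be the cone generated by the kernels attached to $u$ or to $v$. All approximations in this proof are uniform.

*Step 1: the cutoff.* We use a stopping rule to produce polynomials with nonnegative Bernstein coefficients, as is done for Bernoulli factories (Nacu and Peres 2005). Toss a coin with probability $x$ of heads. Stop with $j$ heads in $m$ tosses as soon as $m\rho(j/m,u)^2>60L$ or $m=\lceil60L/\delta^2\rceil$. Let $A_u(x)$ be the probability of stopping with $j/m>u$.

Both $A_u$ and $1-A_u$ are sums of at most $n^{22}$ terms $tB_{j,m}$ with $0\le t\le1$. By Lemma 1(b), these terms satisfy $m\rho(j/m,u)^2\le61L$. If $\rho(x,u)\ge\delta$, every stopping state on the other side of $u$ has $B_{j,m}(x)\le n^{-60}$.

Put $\chi_u(x)=A_u(x)$ if $\rho(x,u)<\delta$, and $\chi_u(x)=1\{x>u\}$ otherwise. Then $|\chi_u-A_u|\le n^{-38}$. Define $A_v,\chi_v$ in the same way. At the endpoints set $\chi_0=A_0=1$ and $\chi_1=A_1=0$. Let $\chi=\chi_u(1-\chi_v)$, so that $1-\chi=(1-\chi_u)+\chi_v$.

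*Step 2: the outer part.* For $u>0$, say that $s$ is *clear* of $u$ if $\rho(c_s,u)\ge2\delta$ and $D_s(u)>60L$. At points within $\rho$-distance $\delta$ of $u$, or separated from $c_s$ by $u$, such a kernel satisfies

$$\beta_s\le\{1+D_s(u)/\delta^2\}e^{-D_s(u)/4}\le1/n.$$

Define clearness of $v<1$ likewise. Let $S_{\rm out}$ consist of the kernels clear of $u$ with $c_s<u$ and those clear of $v$ with $c_s>v$. Let $S_{\rm in}$ be its complement. The assertion on $g_\mu-f_\mu$ follows.

Let $\mu\in\mathcal G$, let the cut be free, and let $s$ be active. If $s$ is clear of $u$, then $(1-\chi_u)\beta_s$ is within $1/n$ of $\beta_s1\{c_s<u\}$. Otherwise, for $u>0$, we have $D_s(u)\le60L$ and $m_s\le15L/\delta^2$. Then $(1-\chi_u)\beta_s$ is within $1/n$ of $(1-A_u)\beta_s$, which lies in $\mathcal C$ by Lemma 1(b).

The same reasoning applies at $v$. Since the inactive kernels contribute at most $2/n$, the function $(1-\chi)f_\mu-f_{\mu_{\rm out}}$ is within $C/n$ of $\mathcal C$.

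*Step 3: the inner part.* Let $m=\lceil CL/w^2\rceil$ and let $m\xi_1,\dots,m\xi_d$ be independent $\mathrm{Bin}(m,x)$ variables. In the notation of (3), $q(x)$ is the expectation of

$$Q(\xi)=\frac1n+\mathrm{Re}\ q_0\prod_r\{1+t_r(\xi_r-x_\Delta)\}.$$

We have $0\le Q\le Cn$ on $(5\Delta)^d$, and $|Q|\le n^C$ on $[0,1]^d$ by Lemma 1(d). For $x\in3\Delta$, the probability that $\xi_r\notin5\Delta$ is at most $(m+1)e^{-mw^2}$. Thus

$$\tilde q(x)=E\big[Q(\xi)1\{\xi\in(5\Delta)^d\}\big]$$

is within $1/n$ of $q$ on $3\Delta$, and $\tilde q\le Cn$ everywhere. It is a nonnegative combination of kernels of degree $dm$ with $D_s\le CL$ on $3\Delta$.

Consequently $\chi q$ is within $C/n$ of $A_u(1-A_v)\tilde q$. Expand $A_u(1-A_v)$ into at most $n^{44}$ products of two terms. If one of the two degrees is at most $C_2L/w^2$, both factors satisfy $D_s\le CL$ at a common point, $u$ or $v$. The product with $\tilde q$ then lies in $\mathcal C$.

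If both degrees are larger, use that every $x$ is at $\rho$-distance at least $w$ from $u$ or from $v$. For large $C_2$, Lemma 1(a) bounds the product of the two terms by $n^{-50}$. Hence $\chi q$ is within $C/n$ of $\mathcal C$.

*Step 4: comparison of likelihoods.* Put $f'=(1-\chi)f_\mu+\chi q$, so that $\int f'\le7$. By Steps 2 and 3, $f'-f_{\mu_{\rm out}}$ is within $C/n$ of an element of $\mathcal C$. Apply Lemma 1(e) to it at $u$ and at $v$, add $C/n$ times the uniform kernel, and round the weights up to multiples of $n^{-13}$. We obtain $\nu$ with

$$f'\le f_{\mu_{\rm out}}+f_\nu\le f'+C/n.$$

Here $\nu$ belongs to a fixed set $\mathcal N$ of at most $e^{CL^3}$ measures. Each has mass at most $8$ and at most $CL^2$ atoms, of order at most $K$.

Since $f'\ge f_\mu^{1-\chi}q^\chi$,

$$\mathcal L(f_\mu)\le\mathcal R(f_\mu,q)\,\mathcal L(f')\le C\,\mathcal R(g_\mu,q)\sum_{\nu\in\mathcal N}\mathcal L(f_{\mu_{\rm out}}+f_\nu).$$

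Multiply by $\Phi(\mu_{\rm in})$ and integrate. Under $\Gamma$, the restrictions $\mu_{\rm in}$ and $\mu_{\rm out}$ are independent, so Lemma 2(c) gives (4). □

*Proof (Proposition 3)* There are at most $n^C$ choices of $\Delta$, $N$ and a cut, so we fix one. For nonrandom $g,g'$ and $t>0$,

$$E_*\mathcal R(g,g')^t\le\exp\Big(n\int\big[f_*\{(g/g')^{t\chi}-1\}-t\chi(g-g')\big]\Big).\tag{8}$$

For $g'=f_*$ and $t\le1$ the integrand is nonpositive by concavity. In particular,

$$E_*\mathcal R(g,f_*)\le1,\qquad E_*\mathcal R(g,f_*)^{1/2}\le e^{-nH_\Delta^2(g,f_*)/2}.\tag{9}$$

Next take $(g,g',t)=(f_*,q,1/L)$. On $3\Delta$ we have $y=f_*/q\le n^2$. Since $e^z-1\le z+2z^2$ for $z\le2$, the integrand in (8) is at most

$$q\{(y\log y-y+1)/L+2y(\log y)^2/L^2\}\le Cq(\sqrt y-1)^2$$

on $3\Delta$, and it vanishes elsewhere. Thus $\mathcal R(f_*,q)\le e^{CT}$ except with probability $e^{-L^2}$. The right side of (4) is then at most $e^{CT}\int\Phi\,\mathcal R(g_\mu,f_*)\,d\Gamma$.

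Take $\Phi=e^{\lambda\Psi(\mu_{\rm in})}$. By (9) and Lemma 2(a), the last integral is at most $e^{2L^2}$ except with probability $e^{-cL^2}$. Summing over cuts proves (5). It also shows that, on the event in (4), $\Psi(\mu_{\rm in})\le C_3T$ apart from $\Gamma_n$-mass $e^{-T}$.

Now let $\Phi$ be the indicator of the conditions

$$\Psi(\mu_{\rm in})\le C_3T,\qquad|\mu_{\rm in}|\le2,\qquad nH_\Delta^2(g_\mu,f_*)>C_4LT.$$

Round each weight of $\mu_{\rm in}$ up to a positive multiple of $1/(nk_s^4)$. This produces $\bar g$ with $g_\mu\le\bar g\le g_\mu+2/n$.

There are at most $e^{C_3T}\prod_s(1+e^{-\psi(k_s)})\le e^{C_3T+1}$ possible active sets. Each active weight has at most $2nk_s^4\le e^{CL\psi(k_s)}$ rounded values. Hence there are at most $e^{CLT}$ functions $\bar g$, with $C$ independent of $C_4$. By (9),

$$E_*\Big(\int\Phi\,\mathcal R(g_\mu,f_*)\,d\Gamma\Big)^{1/2}\le e\sum_{\bar g}E_*\mathcal R(\bar g,f_*)^{1/2}\le e^{(C-C_4/4)LT}.$$

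Take $C_4$ large. Since $T\ge L^3$, Markov's inequality, a union bound and Lemma 2(b) give (6). □

*Proof (Theorem 1)* Work on the event of Proposition 3, with $2d$ in place of $d$ and $N=2n$. Fix $I$ and $P\in\mathcal P_d$. Let $\mathcal Z$ consist of the endpoints of $I$ and, if $P\ne0$, the points of $[0,1]$ nearest to the complex roots of $P$.

Call a cell *distant* if $\rho(x_\Delta,\mathcal Z)\ge C_5w(\Delta)$, with $C_5$ large. The maximal distant cells and the nondistant cells of the last generation tile $[0,1]$. Each is within $(2C_5+1)w(\Delta)$ of $\mathcal Z$, so there are $O(L)$ of them. Retain those which meet $I$.

A retained distant cell has $5\Delta\subset I$. For each root $z$, Lemma 1(d) gives

$$|5\Delta|\le(25/C_5)(|5\Delta|+|x_\Delta-z|).$$

Thus $P^2$ is admissible, and $e(\Delta)^2\le\int_{3\Delta}(\sqrt{f_*}-P)^2$. These intervals $3\Delta$ have bounded overlap, since $\rho(x,\mathcal Z)\asymp w(\Delta)$ on them.

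For any other retained cell, $3\Delta$ is within $1/n$ of $I$, and the zero polynomial gives $e(\Delta)^2\le6n^{-3}$.

Summing (6) over the retained cells proves the bound for $f_\mu$. Finally, $H_{[0,1]}^2(f,f_\mu)\le L^2/n$ on $\mathcal G$. □

*Proof (Proposition 1)* Condition on the order $k$ and on the allocation.

Suppose $k\le n$. On $[1/4,3/4]$ we have $|\beta_s'(x)|\le6m_s|c_s-x|\beta_s(x)$. Separating the kernels with $m_s(c_s-x)^2>3L$ and using Lemma 1(a), we get $|f'|\le C\sqrt{nL}\,(1+f)$. Hence $1+f$ varies by a factor of at most $1.1$ within distance $c/\sqrt{nL}$ of $1/2$. On one side of the jump, $\sqrt f$ therefore stays away from $\sqrt{f_*}$, and $H^2_{[0,1]}(f,f_*)\ge c/\sqrt{nL}$.

Suppose $k>n$. As in (2), $f$ is within $O_P(n^{-1/2})$ in $L_1$ of $n^{-1}\sum_lE_l\beta_{s_l}$. The variable $Y=\|\sum_lE_l\beta_{s_l}-nf_*\|_1$ has variance at most $n$, by the Efron–Stein inequality. It suffices to prove $EY\ge cn^{3/4}$.

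This follows from Jensen's inequality unless $\|\sum_l\beta_{s_l}-nf_*\|_1\le n/10$. In that case, note that the kernels have variance at most $1/(4n)$. Chebyshev's inequality gives $\int\beta_s1\{\beta_s<c\sqrt n\}\le1/100$ for small $c$. Hence

$$\sum_l\beta_{s_l}1\{\beta_{s_l}\ge c\sqrt n\}\ge n/4$$

on a set of measure at least $1/2$. By symmetrization and Khintchine's inequality, $EY\ge c\int(\sum_l\beta_{s_l}^2)^{1/2}\ge cn^{3/4}$. □

*Proof (Theorem 2)* Work on the event of Proposition 3. Fix $x$ and a value $h$ allowed in (1), and let $\varepsilon$ be the expression in braces. With $F=\|f_*\|_I$, we have $1/n\le\varepsilon\le3n$ and $nh\varepsilon^2\ge F+\varepsilon$.

*Step 1: choice of a cell.* There is $P\in\mathcal P_d$ with $f_*+\varepsilon\le P\le f_*+3\varepsilon$ on $I$. Put $y=P(x)\ge\varepsilon$ and $\ell=y/(n\varepsilon^2)$. Then

$$\frac1{3n^2}\le\ell\le\frac{yh}{F+\varepsilon}\le3h.$$

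Markov's polynomial inequality gives $|P^{(j)}(x)|\le C(F+\varepsilon)h^{-j}$. For a small constant $c_0$, it follows that $|P(z)-y|\le y/2$ for complex $z$ with $|z-x|\le c_0\ell$.

Let $\Delta$ be a widest cell containing $x$ with $|7\Delta|\le c_0\ell/(4d)$, and let $w$ be its width. By Lemma 1(d), $|\Delta|\ge c\ell$. We have $7\Delta\subset I$, and $P$ is admissible for $\Delta$ and its neighbors of the same width. For each of these cells $\Delta'$,

$$n\,e(\Delta')^2\le Cn\ell\varepsilon^2/y=C.$$

*Step 2: exclusion of narrow kernels.* Apply (6) with $N=2n$ to these cells. By (S), at most $N_1=\lceil e^{C\sqrt L}\rceil$ active kernels are centered in $3\Delta$, and

$$nH_\Delta^2(f_\mu,f_*)\le e^{C\sqrt L}.\tag{10}$$

Apply (6) again, now with $N=N_1$ and the corresponding $K$. Every active kernel centered in $2\Delta$ has $\psi(k_s)\le CL^3\psi(K)$. By (S),

$$\sqrt{\log k_s}\le\sqrt{\log K}+C\log L.$$

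Therefore $k_s\le R^2/w^2$, where $R=\exp(C\sqrt L\log L)$. Kernels of larger order centered outside $2\Delta$ are at most $1/n$ on $\Delta$, by Lemma 1(a).

*Step 3: the pointwise bound.* Take an interval $J\subset\Delta$ of width $w/R$ containing $x$. Then $|J|\ge c\ell/R^2$. By Step 2 and Lemma 1(c), $f_\mu$ is within $C/n$ on $J$ of a polynomial of degree $CL$. Hence

$$|f_\mu(x)-P(x)|\le CL^2\Big(\varepsilon+\frac1{|J|}\int_J|f_\mu-f_*|\Big).$$

Since $f_*\le2y$ on $J$, the integral is at most $H^2+2H\sqrt{2y|J|}$, where $H=H_\Delta(f_\mu,f_*)$. Use (10), $1/(n\ell)\le\varepsilon$ and $y/(n\ell)=\varepsilon^2$ to obtain $|f_\mu(x)-f_*(x)|\le R^C\varepsilon$.

It remains to normalize. If $y\ge12\varepsilon$, then $1\ge\int_\Delta f_*\ge cy\ell$. Thus $f_*(x)\le y\le C\sqrt n\,\varepsilon$ in all cases. Dividing by $|\mu|=1+O(L/\sqrt n)$ therefore preserves the bound. The event used does not depend on $(x,h)$, which proves the first assertion.

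*Step 4: the predictive density.* Let $\kappa$ be the largest order of an allocated kernel centered in $2\Delta$, with $\kappa=1$ if there is none. By (2) and Lemma 2(b), given the allocation, this kernel is active and $\mathcal G$ holds with probability at least $1/10$. Therefore (5), with $N=2n$, gives

$$E(e^{\lambda\psi(\kappa)}\mid X)\le e^{CT},\qquad T\le e^{C\sqrt L}.$$

By (S), $k^2\le e^{\lambda\psi(k)-CT}$ for all $k\ge n^{C'}$, if $C'$ is large. Hence $E(\kappa^2\mid X)\le n^C$.

Kernels centered outside $2\Delta$ satisfy $\beta_s(x)\le C/w^2$. Jensen's inequality and the conjugacy of the Dirichlet process now give

$$E(f(x)^2\mid X)\le\sum_kp(k)k^2+E\big(\max_l\beta_{s_l}(x)^2\mid X\big)\le n^C.$$

By the Cauchy–Schwarz inequality, the exceptional set of posterior mass $e^{-cL^2}$ contributes less than $1/n\le\varepsilon$ to $E(|f(x)-f_*(x)|\mid X)$. □

*Proof (Lemma 3)* Put $u_m=b-g_m$ and $U(m)=\varepsilon+\|u_m\|_{I_m}$. We use the following consequence of Lemma 1(c), with degree $CL$, and of the Remez and Bernstein inequalities.

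(R) Let $m_0\le m\le n$, $x_0\in[1/3,2/3]$ and $\eta\ge1/n$. Suppose that $|u_m|\le\eta$ on $\{|x-x_0|\le m^{-1/2}\}$ outside a set of measure $L^{-2}m^{-1/2}$. Then $|u_m|\le C\eta$ on this interval and on the complex disc of radius $m^{-1/2}/L$ about $x_0$.

Let $t$ be an integer with $\max(r,1)\le t\le L/\log L$, and let $\ell\ge m_0$ satisfy $2L^{66}\ell\le m_1$. We claim that there is $m\in[L^{54}\ell,2L^{54}\ell]$ with

$$U(m)\le L^{46t}\varepsilon+L^{-t}U(\ell).\tag{11}$$

The claim implies the lemma. Initially $U(m_0)\le4\le L^{47t}\varepsilon$ for $t=\lfloor L/\log L\rfloor$. As long as $t\ge\max(r,200)$, (11) turns a bound $U(\ell)\le L^{47t}\varepsilon$ into $U(m)\le L^{47\lceil0.99t\rceil}\varepsilon$. After $O(\log L)$ steps we reach $t\le r+200$. For large $A$ all these steps stay below $m_1$.

*Step 1: reduction to few terms.* At most $r$ degrees of kernels of $g$ lie in $[L^{54}\ell,2L^{54}\ell]$. This range therefore contains an integer progression whose span avoids all these degrees, with first term $m$, $\lceil2L^2\rceil$ steps and difference at least $m/L^4$. Put $m_+=L^{12}m$.

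Discard from $I_m$ the points within $Lm_+^{-1/2}$ of $1/2$ or of the center of a kernel of $g$ of degree above $m_+$. They have measure at most $L^{-2}m^{-1/2}$. Fix a remaining point $x_0$. By the hypothesis and Lemma 1(a), $|u_{m_+}|\le2\varepsilon$ within $m_+^{-1/2}$ of $x_0$. By (R),

$$|u_{m_+}(z)|\le C\varepsilon\qquad\text{for }|z-x_0|\le L^{-7}m^{-1/2}.\tag{12}$$

Let $\pi$ be the Taylor polynomial of degree $t$ of $u_\ell$ at $1/2$, and let $v=u_\ell-\pi$. By (R) and Cauchy's estimates,

$$|v(z)|\le C(2L^{-26})^{t+1}U(\ell)\qquad\text{for }|z-1/2|\le2m^{-1/2}.\tag{13}$$

The polynomial $Q=u_m-v$ equals $\pi$ minus the terms of $g$ with degree in $(\ell,m]$. For $m'$ in the progression write

$$Q=\sum_jQ_jB_{j,m'},\qquad\|Q\|_{m'}=\sum_j|Q_j|B_{j,m'}(x_0).$$

The Taylor coefficients of $\pi$ are at most $n^{t+1}$, so $\max_j|Q_j|\le e^{L^2}$. Let $V$ be the linear span of the kernels of $g$ with degree in $(m,m_+]$.

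*Step 2: a separating functional.* Raising the degree of a Bernstein expansion does not increase the number of sign changes of its coefficients. Adding a multiple of one kernel increases it by at most two. This way of counting is due to Avendaño (2009).

Choose signs $\sigma_j$ with $\sigma_jQ_j\ge0$ and with as few changes as possible. Let $\mathcal K$ be the cone of sums $\sum a_jB_{j,m'}$ with $\sigma_ja_j\ge0$. Start from $\pi$ and add the kernels in order of degree. It follows that each element of $\mathcal K+V$ has an expansion with at most $t+2r\le3t$ sign changes. By Descartes' rule, a nonzero element vanishes at $x_0$ to order at most $3t$.

Map each polynomial to its *jet*, the vector of its derivatives at $x_0$ of orders $0,\dots,3t$. The jets of $\mathcal K+V$ do not fill $\mathbb R^{3t+1}$. To see this, consider the polynomials of degree at most $m'$ whose jet is that of an element of $V$. They form a subspace of dimension at least $m'-3t$. If the jets filled the space, this subspace would meet the interior of $\mathcal K$. By the preceding paragraph, all its elements in $\mathcal K$ belong to $V$. This would give $m'-3t\le r$, which is false.

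Hence there is a nonzero linear functional $\Lambda$ of the jet that is nonnegative on $\mathcal K$ and zero on $V$. Put

$$\xi_j=\frac{j-m'x_0}{\sqrt{m'}},\qquad\phi(\zeta)=\sum_jB_{j,m'}(x_0)e^{\zeta\xi_j},\qquad\operatorname{logit}x(\zeta)=\operatorname{logit}x_0+\frac\zeta{\sqrt{m'}}.$$

For some nonzero real polynomial $P$ of degree at most $3t$,

$$\Lambda(F)=P(\partial_\zeta)\{\phi(\zeta)F(x(\zeta))\}\big|_{\zeta=0}.$$

Rescale so that $P(\xi)=\pm\prod_i(\xi-z_i)/(1+|z_i|)$. The absolute values of its coefficients then sum to at most one.

Since $\phi(\zeta)B_{j,m'}(x(\zeta))=B_{j,m'}(x_0)e^{\zeta\xi_j}$, we have $\sigma_jP(\xi_j)\ge0$. For $|\zeta|\le1$, also $|\phi(\zeta)|\le2$ and $|x(\zeta)-x_0|\le|\zeta|/\sqrt m$. Cauchy's estimates with (12) and (13) give

$$\sum_j|Q_j|B_{j,m'}(x_0)|P(\xi_j)|=\Lambda(Q)=\Lambda(u_{m_+})-\Lambda(v)\le CL^{24t}\varepsilon+CL^{3t}(2L^{-26})^{t+1}U(\ell).\tag{14}$$

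*Step 3: removal of the weight.* Let $m''$ precede $m'$ in the progression. Split the sum defining $\|Q\|_{m'}$ into three parts.

- The indices with $|\xi_j|>L$ contribute at most $2e^{-2L^2}e^{L^2}$, by Hoeffding's inequality.
- At most $3t(3L^{-5}\sqrt m+1)$ indices have $\xi_j$ within $L^{-5}$ of a root of $P$. The sequence $Q_jB_{j,m'}(x_0)$ is the convolution of the corresponding sequence at degree $m''$ with the $\mathrm{Bin}(m'-m'',x_0)$ probabilities, which are at most $CL^2/\sqrt m$. These indices therefore contribute at most $\frac12\|Q\|_{m''}$.
- At all other indices $|P(\xi_j)|\ge L^{-21t}$, and (14) applies.

We obtain

$$\|Q\|_{m'}\le\tfrac12\|Q\|_{m''}+\Theta,\qquad\Theta=CL^{45t}\varepsilon+CL^{24t}(2L^{-26})^{t+1}U(\ell).$$

Iterating along the progression gives $|Q(x_0)|\le2^{-2L^2}e^{L^2}+2\Theta$. By (13), $|u_m(x_0)|\le4\Theta$. Finally, (R) extends this bound, up to a constant, to the discarded points. This proves (11). □

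*Proof (Theorem 3)* Constants may now depend also on $\alpha$ and $B$. Put

$$h=n^{-1/(2\alpha+1)},\quad\omega=\frac{c'\sqrt L}{(\log L)^{3/2}},\quad\Omega=A'\omega(\log L)^3,\quad k_\pm=h^{-2}e^{\pm\Omega}.$$

The large constant $A'$ is fixed in Step 3, and then $c'$ is chosen small. The constants $C$ below depend on neither.

*Step 1: choice of $n$.* With $C_0=e$, for infinitely many $n$ we have

$$\psi(k_+)\le C_0\psi(k_-)\qquad\text{or}\qquad\psi(k_-)\ge e^{(2\alpha+2)\omega}.\tag{15}$$

Indeed, suppose that the first inequality fails for all large $n$. The interval $[\log(1/h),\log k_-]$ contains at least $cL/\Omega$ disjoint intervals $[\log k_-,\log k_+]$ belonging to smaller sample sizes. Over each of them $\log\psi$ increases by at least one. By monotonicity, $\log\psi(k_-)\ge cL/\Omega$, which exceeds $(2\alpha+2)\omega$ for small $c'$.

Under (P) take instead $\omega=c'L/(\log L)^3$, with $c'$ so small that $\Omega\le L/(2\alpha+1)$. The first inequality in (15) then holds for all large $n$, with a constant $C_0$ depending only on $p$.

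In both cases $k_-\ge1/h$, $\omega=o(L)$ and $\omega/\log L\to\infty$. From now on $n$ satisfies (15). Put

$$\tau=he^\omega,\qquad z=\frac{2x-1}\tau,\qquad f_*(x)=b+c_0\tau^\alpha z^2e^{-z^2},$$

where $b$ makes the integral one. For small $c_0$ we have $f_*\in\mathcal H(\alpha,B)$ and $1/2\le b\le1$. Let $\gamma=(\alpha-2)/21$ and $\varepsilon=h^\alpha e^{\gamma\omega}$. We show that $E_*\Pi(\|f-f_*\|_\infty\le\varepsilon\mid X)\to0$.

*Step 2: the posterior is sparse.* We first approximate $f_*$ by $O(\omega^2)$ kernels. Their scales accumulate geometrically, as in Newman's (1964) approximation of $|x|$. Put $a^2=3(2\alpha+1)\omega$ and

$$F(z)=\frac1{J_a}\int_{e^{-a^2}}^1\sigma\{e^{-(z/\sigma-a)^2}+e^{-(z/\sigma+a)^2}\}\,d\sigma,\qquad J_a=\int_{a/2}^{2a}\frac{e^{-(u-a)^2}}{u^3}\,du\asymp a^{-3}.$$

The substitution $u=|z|/\sigma$ gives

$$|F(z)-z^2|\le Ca^3e^{-a^2/4}+z^21\{|z|>a/2\}.\tag{16}$$

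Divide the range of $\sigma$ into $O(a^2)$ intervals, each contained in some $[\sigma_1,9\sigma_1/8]$. On the disc $|\sigma-\sigma_1|\le\sigma_1/4$ the integrand is analytic and bounded by $3e^{a^2}$, uniformly in real $z$. Gaussian quadrature with $O(a^2)$ nodes on each interval has positive weights and preserves (16).

After multiplication by $e^{-z^2}$ we have a positive combination of $O(\omega^2)$ functions $e^{-uz^2\pm vz}$, with $1\le u\le2e^{2a^2}$ and $0<v\le2ae^{a^2}$. Replace each by

$$(1-\tau^2z^2)^{\lceil u/\tau^2\rceil}(1\pm\tau z)^{\lceil v/\tau\rceil},$$

a positive multiple of a kernel of order at most $k_+$. The ratio of the new function to the old one is at most $e$ everywhere, and is $1+O(e^{-a^2})$ for $|z|\le a$.

Multiply the result by $c_0\tau^\alpha$ and add the constant $b$. We obtain $\nu$ with $O(\omega^2)$ atoms, $f_\nu\ge1/2$ and

$$n\int(f_\nu-f_*)^2\le Ce^{(2\alpha+1)\omega-a^2/3}=C.$$

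Under the first alternative in (15), use this $\nu$ and put $T=\omega^2\psi(k_+)$. Under the second, use $f_\nu=1$ and put $T=e^{(2\alpha+1)\omega}$. In both cases

$$E_*\frac{\mathcal L(f_*)}{\mathcal L(f_\nu)}\le\exp\Big\{n\int\frac{(f_*-f_\nu)^2}{f_\nu}\Big\}\le e^{CT}.$$

By Lemma 2(c), $Z\ge e^{-CT}\mathcal L(f_*)$ with probability tending to one. Since $E_*\{\mathcal L(f_\mu)/\mathcal L(f_*)\}\le1$, Lemma 2(a) gives $E_*\Gamma_n(\Psi>CT)\to0$ for large $C$. By (15), we may therefore assume that at most $C\omega^2\le L^2$ active kernels have degree above $k_-$.

*Step 3: the wide kernels reproduce the constant.* Assume also that $\mu\in\mathcal G$ and $\|f-f_*\|_\infty\le\varepsilon$. Then $f_\mu$ and its active part $g$ are both within $2\varepsilon$ of $f_*$.

Among the degrees between $k_-$ and $h^{-2}e^{-\Omega/2}$ there is a range $(m_0,m_1]$ as in Lemma 3 with

$$r\le\frac{C\omega^2(\log L)^2}\Omega=\frac{C\omega}{A'\log L}.$$

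Since $m_1^{-1/2}\ge L\tau$, we have $|g-b|\le3\varepsilon$ outside $I_{m_1}$. For large $A'$, Lemma 3 gives $m\in[m_0,m_1]$ such that

$$|g-g_m-c_0\tau^\alpha z^2e^{-z^2}|\le\eta:=h^\alpha e^{2\gamma\omega}\qquad\text{on }I_m.\tag{17}$$

*Step 4: a very small active kernel.* Let $\delta=he^{-9\gamma\omega}$ and $x_1=1/2+\delta$. At $x_1$ the bump has size of order $h^\alpha e^{3\gamma\omega}$. By (17), $g-g_m$ is at most $\eta$ at $1/2$ and at least $9\eta$ at $x_1$. One of its at most $L^2$ kernels therefore satisfies

$$\beta_s(x_1)>2\beta_s(1/2),\qquad\beta_s(x_1)\ge1/n.$$

The logarithmic derivative of $\beta_s$ and Lemma 1(a) give

$$\log2\le5m_s\delta(|c_s-x_1|+\delta),\qquad m_s(c_s-x_1)^2\le L+\log k_s.$$

These two inequalities force $m_s\ge(L\delta)^{-2}$, and then $|c_s-1/2|\le L^2\delta$.

Evaluating (17) at the mode $c_s$ gives $\|\mu_s\beta_s\|_\infty\le\kappa:=h^\alpha e^{4\gamma\omega}$. Since $\|\beta_s\|_\infty\ge c\sqrt{m_s}$,

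$$n\kappa\mu_s\le Cn\kappa^2L\delta=CLe^{-\gamma\omega}\le1.$$

Thus, for some $s$ with $k_s\ge1/h$, $\mu$ belongs to

$$\mathcal A_s=\{s\text{ active},\ \|\mu_s\beta_s\|_\infty\le\kappa,\ n\kappa\mu_s\le1,\ \|f_\mu-f_*\|_\infty\le2\varepsilon\}.$$

*Step 5: such a kernel is improbable.* On $\mathcal A_s$ we have $f_\mu-\mu_s\beta_s\ge f_*/(1+8\kappa)$. Hence $\mathcal L(f_\mu)\le\mathcal L(f_\mu-\mu_s\beta_s)Y(\mu_s)$, where

$$Y(t)=e^{-nt}\prod_l\Big\{1+(1+8\kappa)\,t\,\frac{\beta_s(X_l)}{f_*(X_l)}\Big\},\qquad E_*Y(t)\le e^{8n\kappa t}.$$

The factor $\mathcal L(f_\mu-\mu_s\beta_s)$ does not involve $\mu_s$. By (7), its $\Gamma$-integral is at most $(1+n)^{G(s)}Z\le2Z$. Therefore $E_*\Gamma_n(\mathcal A_s)\le2e^8\,\Gamma(s\text{ active})$. By Lemma 2(a) and (A),

$$\sum_{k_s\ge1/h}E_*\Gamma_n(\mathcal A_s)\le CL\sum_{k\ge1/h}p(k)\log(ek)\to0.$$

This proves both assertions. □
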